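# Sharp Efficiency Conditions and Optimal Kernels for the Treatment Effect CDF

Claude

*Autonomous unpublished manuscript*

## Abstract

Levy and van der Laan (2018) showed that the kernel-smoothed CDF of the conditional average treatment effect, or blip, can be estimated efficiently when the blip is learned fast enough in supremum norm. They left open how to choose the kernel and bandwidth to obtain confidence bounds for the CDF itself. We study both questions when the nuisance fits are black boxes, known only through bounds on their errors. We give a necessary and sufficient condition for efficient estimation, with the blip error measured in any $L^p$ norm, $2\le p\le\infty$, and with a fixed or vanishing bandwidth. We determine the minimax risk up to constants for every sample size and every set of error bounds, at all bandwidths down to zero. We then find the exact asymptotic excess length of the best honest one-sided confidence bound for the unsmoothed CDF. Kernel one-step estimators come arbitrarily close to it. For a twice differentiable CDF, the optimal kernel is triangular when the blip error dominates, uniform when the doubly robust product term dominates, and Epanechnikov when sampling noise dominates.

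## 1. Background and Motivation

The blip $b(W)$ is the average treatment effect at covariate value $W$. Its CDF $F(t)$ is the share of the population whose expected benefit is at most $t$. Since $F(t)$ is not pathwise differentiable, Levy and van der Laan (2018) study its kernel-smoothed version $\Psi_\delta$. They derive the efficient influence curve and bound the second order remainder by a multiple of
$$\delta^{-1}\|\hat g-g\|_2\|\hat Q-Q\|_2+\delta^{-1}\|\hat b-b\|_\infty^2,$$
where $g$ is the propensity score and $Q$ is the outcome regression. Their efficiency result requires this to be $o_P(n^{-1/2})$. They note that the $L^2$ guarantee for their learner does not deliver this, and they pose the optimal choice of kernel and bandwidth as an open problem.

For a fixed amount of smoothing, $L^2$ conditions are now known. Ohnishi and Li (2026, Theorem 1) give an $L^2$ remainder bound for means of twice differentiable functions of the blip. Kallus (2023) treats its conditional value at risk. Munch and Gerds (2026) estimate a spline approximation of $F$ with fixed knots. For $F(t)$ itself, they obtain an $n^{-1/3}$ limit law under a high-level remainder condition, and they leave the minimax rate open.

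We work in the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), where the model is a neighborhood of given nuisance fits. They, and Jin and Syrgkanis (2024), prove rate optimality of first order estimators for several pathwise differentiable parameters. Here the parameter becomes irregular as $\delta\to0$, and smoothness is imposed on the *distribution* of the blip. A lower bound must perturb $b$ roughly enough to escape detection while keeping $F$ smooth.

Suppose $F$ has smoothness $s$ at $t$. Let $\epsilon_b,\epsilon_m,\epsilon_g$ bound the errors in the blip, the outcome regression and the propensity score. For $L^2$ errors, our main results are as follows, under side conditions stated below.

1. Efficient estimation of $\Psi_\delta$ is possible if and only if $\epsilon_b^2/\delta^2+\epsilon_m\epsilon_g/\delta=o((n\delta)^{-1/2})$ (Theorem 6.1).
2. The minimax risk has an explicit order at every bandwidth (Theorem 6.2). If all three errors equal $\epsilon\in[n^{-1/2},1]$, the rate for $F(t)$ is $n^{-s/(2s+1)}+\epsilon^{2s/(s+2)}$.
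3. Among all honest one-sided confidence bounds for $F(t)$, the best excess length is given, including its constant, by a convex program over kernels (Theorem 7.2).

Several of our tools adapt older ideas. The localization in Lemma 5.1 is a margin argument in the style of Audibert and Tsybakov (2007). Lemma 5.2 combines fine random perturbations, as in Robins and Ritov (1997), with the elimination of randomization of Dvoretzky, Wald and Wolfowitz (1951). The smoothness class is that of Sacks and Ylvisaker (1978). Duality between kernels and least favorable pairs comes from Donoho (1994), and the criterion for one-sided bounds comes from Armstrong and Kolesár (2018).

## 2. Data

We observe $n$ independent copies of $O=(W,A,Y)\sim P$, where $A\in\{0,1\}$, $Y\in[0,1]$ and $W$ is arbitrary. Put
$$g=g_1=P(A=1\mid W),\qquad g_0=1-g,\qquad Q_a=E[Y\mid A=a,W],\qquad b=Q_1-Q_0 .$$
We write $P_n$ for the empirical mean.

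Fix $\kappa\in(0,1/4)$. We are given fits $\hat Q_0,\hat Q_1\in[0,1]$ and $\hat g\in[2\kappa,1-2\kappa]$, and we set $\hat b=\hat Q_1-\hat Q_0$. The fits come from independent data and are treated as fixed. Define
$$e_b=b-\hat b,\qquad e_m=(1-\hat g)(Q_1-\hat Q_1)+\hat g(Q_0-\hat Q_0),\qquad e_g=\frac{g-\hat g}{\hat g(1-\hat g)} .$$
These are the usual errors in different coordinates, since
$$Q_1=\hat Q_1+e_m+\hat ge_b,\qquad Q_0=\hat Q_0+e_m-(1-\hat g)e_b,\qquad g=\hat g+\hat g(1-\hat g)e_g. \tag{1}$$

## 3. Parameter of Interest and Identification

Under consistency, no unmeasured confounding and positivity, $b(W)=E[Y_1-Y_0\mid W]$. Let $F(x)=P(b(W)\le x)$.

Fix $t$, an interval $I=[t-r,t+r]$ with $0<r\le1$, and constants $s\ge1$ and $L,M>0$. Put $\ell=\lceil s\rceil-1$ and $\bar h=r/2$. For $p\in[2,\infty]$ and radii $\epsilon_b,\epsilon_m>0$, $\epsilon_g\ge0$, the model $\mathcal M$ consists of all $P$ that satisfy the following.

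- **(M1)** $\kappa\le g\le1-\kappa$.
- **(M2)** $\|e_b\|_p\le\epsilon_b$, $\|e_m\|_2\le\epsilon_m$ and $\|e_g\|_2\le\epsilon_g$, with norms taken under $P$.
- **(M3)** $P(b\in I')\le M|I'|$ for all intervals $I'\subset I$. Some polynomial $\tilde F$ of degree at most $\ell$ satisfies $|F(x)-\tilde F(x)|\le L|x-t|^s$ on $I$.

A randomized trial has $\epsilon_g=0$. The Lipschitz assumption of Levy and van der Laan corresponds to $s=1$.

A *kernel* is a compactly supported Lipschitz function with integral one. Define
$$\Psi_{k,h}(P)=\int k(y)F(t+hy)\,dy .$$
The target is $\Psi_\delta=\Psi_{k,\delta}$, for a given kernel $k$ supported in $[-1,1]$ and $\delta\in[0,\bar h]$. In particular, $\Psi_0=F(t)$.

Our upper bounds hold for all fits. The lower bounds require fitted blip values near $t$. Write $X=\hat b(W)$.

**Richness condition.** Under some covariate law $P_W^0$, the variable $X$ has constant density $f_0\in(0,M)$ on $I$, with $f_0<L$ if $s=1$. Also, $2\kappa\le\hat Q_a\le1-2\kappa$ whenever $X\in I$.

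If $X$ has a positive density on a neighborhood of $I$ under any one covariate law, reweighting that law gives the first requirement. Let $P^0\in\mathcal M$ have covariate law $P^0_W$, a binary outcome, and nuisance functions equal to the fits. Its blip CDF is denoted by $F^0$.

Constants $c,C>0$ may depend on $\kappa,r,s,L,M,f_0$, on the kernel and on fixed auxiliary functions. They do not depend on $n$, the bandwidth, the radii or the fits. In asymptotic statements, the radii, the fits and $P_W^0$ may change with $n$.

## 4. The Efficient Influence Curve and the One-Step Estimator

For $h>0$ let $K(x)=\int_{(x-t)/h}^\infty k(y)\,dy$, so that $\Psi_{k,h}=E\,K(b)$. Put
$$Z=\frac{2A-1}{g_A}(Y-Q_A),\qquad \sigma_P^2(W)=E[Z^2\mid W],\qquad \phi_P=K(b)+K'(b)Z .$$
The efficient influence curve derived by Levy and van der Laan is $D^\star=\phi_P-\Psi_{k,h}$. Define $\hat Z$ by inserting the fits in $Z$. The one-step estimator is
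$$T_{k,h}=P_n\phi,\qquad \phi=K(\hat b)+K'(\hat b)\hat Z .$$
By (1), $E[\hat Z\mid W]=e_b+e_ge_m$. The remainder is therefore
$$E\phi-\Psi_{k,h}=E\big[K(\hat b)+K'(\hat b)e_b-K(b)\big]+E\big[K'(\hat b)e_ge_m\big]. \tag{2}$$
The remainder of a TMLE is the same expression, evaluated at the updated fit.

By Taylor's formula, the first integrand in (2) lies between $e_b^2\inf k'/(2h^2)$ and $e_b^2\sup k'/(2h^2)$. Extrema of $k'$ are essential extrema throughout. Since $\inf k'\le0\le\sup k'$,
$$\frac{\epsilon_b^2}{2h^2}\inf k'-\frac{\epsilon_m\epsilon_g}{h}\|k\|_\infty\ \le\ E\phi-\Psi_{k,h}\ \le\ \frac{\epsilon_b^2}{2h^2}\sup k'+\frac{\epsilon_m\epsilon_g}{h}\|k\|_\infty. \tag{3}$$

## 5. The Remainder Term

### 5.1 Order of the Remainder

The following quantities measure how large the errors can be on an event of probability $h$:
$$u_b(h)=\epsilon_bh^{-1/p},\qquad u_m(h)=\min(1,\epsilon_mh^{-1/2}),\qquad u_g(h)=\min(1,\epsilon_gh^{-1/2}).$$
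Set
$$R(h)=\frac{u_b(h)^2}{h}+u_m(h)u_g(h),\qquad \bar R(h)=R(h)+(nh)^{-1/2}.$$
All of these functions are continuous and nonincreasing. We omit the argument $h$ when it is clear.

**Lemma 5.1.** *Let $k$ be a kernel supported in $[-1,1]$, let $0<h\le\bar h$, and suppose $u_b(h)\le h$. For every $P\in\mathcal M$,*
$$|E\phi-\Psi_{k,h}|\le CR(h),\qquad |EK(\hat b)-\Psi_{k,h}|\le Cu_b,$$
$$E\phi^2\le C/h,\qquad h\|\phi-\phi_P\|_2^2\le C(u_b^2/h^2+u_m^2+u_g^2).$$

**Proof.** Let $S$ be the event that the segment joining $b$ and $\hat b$ meets $[t-h,t+h]$. Outside $S$, we have $K(b)=K(\hat b)$ and $K'(b)=K'(\hat b)=0$. On $S$, either $|b-t|\le2h$ or $|e_b|>h$.

Markov's inequality gives $P(|e_b|>h)\le h(u_b/h)^p\le h$ for finite $p$. For $p=\infty$ this probability is zero. Hence $P(S)\le(4M+1)h$. By Hölder's inequality and the boundedness of $e_m$ and $e_g$,
$$E[e_b^21_S]\le Chu_b^2,\qquad E[e_m^21_S]\le Chu_m^2,\qquad E[e_g^21_S]\le Chu_g^2 .$$

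Now $|K|\le C$, $|K'|\le C/h$ and $|K''|\le C/h^2$. The first three claims follow from these bounds, (2) and the Cauchy–Schwarz inequality. The last follows from
$$|\phi-\phi_P|\le C1_S\big(h^{-2}|e_b|+h^{-1}|e_m|+h^{-1}|e_g|\big).$$
QED

### 5.2 The Remainder Cannot Be Removed

Assume the richness condition throughout this subsection. We first let the nuisance functions depend on an unobserved variable. We then remove that variable without changing the blip CDF.

A *latent model* $\Pi$ draws $W\sim P_W^0$ and errors $(e_b,e_m,e_g)$, which may be random given $W$. The errors are bounded by $\kappa/2$ in absolute value and vanish when $X\notin I$. They define $(g,Q_0,Q_1)$ through (1). Given these, $A\sim\mathrm{Bernoulli}(g)$ and $Y\sim\mathrm{Bernoulli}(Q_A)$.

Let $\bar P$ be the resulting law of $(W,A,Y)$, and let $F_\Pi$ be the CDF of $b=X+e_b$. Put $\sigma^2=\sum_aQ_a(1-Q_a)/g_a$. Call $\Pi$ *admissible* if $F_\Pi$ satisfies (M3) and
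$$\|e_b\|_p<\epsilon_b,\qquad\|e_m\|_2<\epsilon_m,\qquad\|e_g\|_2\le\epsilon_g .$$

**Lemma 5.2.** *Let $\Pi$ be admissible, $n\ge1$ and $\tau>0$. There is a family of laws $P\in\mathcal M$, each with blip CDF exactly $F_\Pi$, such that a mixture of the laws $P^n$ is within $\tau$ of $\bar P^n$ in total variation.*

*Each $P$ has a binary outcome, with $Q_a\in[\kappa,1-\kappa]$ on $\{X\in I\}$. It can be coupled with $\Pi$ so that the blips agree and $|\sigma_P^2-\sigma^2|\le\tau$.*

**Proof.** Fix $\eta>0$. Partition $\{X\in I\}$ into finitely many cells, on each of which the three fits and the four probabilities $\bar P(a,y\mid W)$ vary by at most $\eta$. Ignore null cells.

Within a cell, $X$ has a continuous conditional CDF. Let $U$ be this CDF evaluated at $X$, so that $U$ is uniform given the cell. Write $\theta=(e_g,Q_0,Q_1)$. For cell $j$, choose a measurable map $\theta_j$ on $[0,1)$ that sends the uniform law to the conditional law of $\theta$ given that cell under $\Pi$.

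For a measure preserving map $\pi$ of $[0,1)$, define $P_\pi$ as follows. Its covariate law is $P_W^0$ and its outcome is binary. On cell $j$, set $\theta(W)=\theta_j(\pi(U))$. Outside the cells, use the fits.

The pair (cell, $\theta$) has the same law under $P_\pi$ as under $\Pi$. Thus the laws of $b$ and $e_g$ are preserved exactly. The quantities $e_b$, $e_m$, $\sigma^2$ and the conditional probabilities of $(A,Y)$ are Lipschitz functions of $\theta$ and the fits. Each is therefore uniformly within $C\eta$ of a function of (cell, $\theta$). For small $\eta$, this proves $P_\pi\in\mathcal M$ and the coupling claim.

Now split $[0,1)$ into $d$ equal intervals. Let $\pi$ permute them uniformly at random and apply an independent uniform cyclic shift within each. Consider the observations with $X_i\in I$. With probability at least $1-n^2/d$, their values $U_i$ lie in distinct intervals. In that case the $\pi(U_i)$ are distributed as independent uniforms conditioned to lie in distinct intervals. Replacing them by independent uniforms therefore costs at most $2n^2/d$ in total variation.

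After this replacement, the pairs $(A_i,Y_i)$ are independent given the covariates. Their conditional probabilities are within $C\eta$ of the cell averages of $\bar P(a,y\mid W)$, and hence within $C\eta$ of $\bar P(a,y\mid W_i)$. The total variation distance is at most $2n^2/d+Cn\eta$. Take $d$ large and $\eta$ small. QED

We next construct the latent models. Fix $\omega,H,N\in C_c^\infty(\mathbb R)$ supported in $[-y_0,y_0]$, and let $0<h\le r/y_0$. Take $\lambda,\mu>0$ and weights $w_0(W),w_1(W)\ge0$. We require that $w=w_0+w_1$ is bounded by a constant $\bar w$ and satisfies $E[w\mid X]=1$.

Given $W$, let $B$ equal $\bar w$ with probability $w/\bar w$ and zero otherwise. Let $\xi,\xi'$ be independent fair signs, independent of $(W,B)$. With $\omega,H,N$ evaluated at $(X-t)/h$, put
$$
\begin{aligned}
e_b&=\xi\sqrt{\lambda h}\,\omega-\lambda H-\lambda BN,\\
e_g&=\xi'\sqrt{\lambda|H|/\mu},\\
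e_m&=\xi'\operatorname{sgn}(H)\sqrt{\lambda\mu|H|}+\lambda(2\hat g-1)H+\lambda(\hat gw-w_1)N .
\end{aligned}\tag{4}
$$
All three functions move the blip CDF, but only $N$ changes the observed law.

**Lemma 5.3.** *Suppose the errors in (4) are bounded by $\kappa/2$ and $\lambda/h$ is sufficiently small. Then $\bar P$ has propensity score $\hat g$ and outcome regressions*
$$\bar Q_1=\hat Q_1-\lambda w_1N,\qquad \bar Q_0=\hat Q_0+\lambda w_0N. \tag{5}$$
*Moreover,*
$$F_\Pi(t+hy)=F^0(t+hy)+f_0\lambda\,(\omega\omega'+H+N+\Delta)(y), \tag{6}$$
*where $\Delta$ is smooth, is supported in $[-y_0,y_0]$, and satisfies $\|\Delta\|_{C^{\ell+1}}\le C\lambda/h$.*

**Proof.** We have $E[e_g\mid W]=E[e_ge_b\mid W]=0$ and $E[e_ge_m\mid W]=\lambda H$. Thus $E[g\mid W]=\hat g$. Since $\bar Q_a=E[g_aQ_a\mid W]/\hat g_a$,
$$
\begin{aligned}
\bar Q_1-\hat Q_1&=E[e_m+\hat ge_b\mid W]+(1-\hat g)\lambda H,\\
\bar Q_0-\hat Q_0&=E[e_m-(1-\hat g)e_b\mid W]-\hat g\lambda H .
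\end{aligned}
$$
Substituting (4) and $E[B\mid W]=w$ gives (5).

Because $E[w\mid X]=1$, the variable $B$ has mean one and is independent of $X$. Put $\vartheta=\xi\sqrt{\lambda/h}$. Given $(\xi,B)$, the variable $(b-t)/h$ is the image of $(X-t)/h$ under the map
$$y\mapsto y+\vartheta\omega(y)-\vartheta^2(H+BN)(y).$$
For small $|\vartheta|$ this is an increasing diffeomorphism, equal to the identity outside $[-y_0,y_0]$. Its inverse $\iota$ is jointly smooth in $(\vartheta,y)$. Taylor expansion in $\vartheta$ gives
$$\iota(y)=y-\vartheta\omega(y)+\vartheta^2(\omega\omega'+H+BN)(y)+\vartheta^3\iota_B(y)+O(\vartheta^4)$$
in $C^{\ell+1}$, for a function $\iota_B$ that does not depend on $\vartheta$. Also,
$$\Pi(b\le t+hy\mid\xi,B)=F^0(t+hy)+f_0h\{\iota(y)-y\}.$$
Averaging over $\xi$ removes the odd powers of $\vartheta$. Averaging over $B$ then gives (6). QED

For $D\in C_c^\infty$, define the seminorm
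$$[D]_s=\sup_{y\ne0}|y|^{-s}\Big|D(y)-\sum_{j\le\ell}D^{(j)}(0)y^j/j!\Big| .$$
It satisfies $[D]_s\le C\|D\|_{C^{\ell+1}}$. By (6), $F_\Pi$ has density $f_0(1+O(\lambda/h))$ on $I$. It meets the polynomial condition of (M3) with constant
$$f_0\,1\{s=1\}+f_0\lambda h^{-s}[\omega\omega'+H+N+\Delta]_s. \tag{7}$$

From now on, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function that equals one on $[-1,1]$ and is supported in $[-2,2]$.

**Lemma 5.4.** *There is $c>0$ with the following property. For $0<h\le\bar h$, let*
$$\lambda_1=c\min\{h^s,u_b^2/h\},\quad \lambda_2=c\min\{h^s,u_b,u_mu_g\},\quad \lambda_3=c\min\{h^s,u_b,(nh)^{-1/2}\}.$$
*Whenever $\lambda_i>0$, there is an admissible latent model with blip density at least $f_0/2$ on $I$ and*
$$\int k(y)F_\Pi(t+\delta y)\,dy-\Psi_\delta(P^0)\ge f_0\lambda_i/2\qquad\text{for all }\delta\in[0,h].$$
*For $i=1,2$ it has $\bar P=P^0$. For $i=3$, the total variation distance between $\bar P^n$ and $(P^0)^n$ is at most $1/4$.*

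**Proof.** Use (4) with $\lambda=\lambda_i$, $w_1=\hat g$, $w_0=1-\hat g$ and $\bar w=1$. In each case only one of $\omega,H,N$ is nonzero. The errors vanish outside an event of probability at most $4f_0h$.

1. Take $\omega(y)=\chi(y)\sqrt{2y+6}$. Then $e_m=e_g=0$ and $|e_b|\le C\sqrt c\,u_b$.
2. Take $H=\chi$ and $\mu=u_m/u_g$. Then $|e_b|\le cu_b$, $|e_m|\le2\sqrt c\,u_m$ and $|e_g|\le\sqrt c\,u_g$.
3. Take $N=\chi$. Then $e_m=e_g=0$ and $|e_b|\le cu_b$.

The norm constraints hold for small $c$. Since $\lambda\le ch^s\le ch$, all errors are at most $C\sqrt c$. The density bounds and (M3) then follow from (6) and (7).

In each case $\omega\omega'+H+N=1$ on $[-1,1]$. Thus $F_\Pi-F^0=f_0\lambda(1+O(c))$ on $[t-h,t+h]$, which gives the separation.

By (5), $\bar P=P^0$ in the first two cases. In the third, the Kullback–Leibler divergence between the product laws is at most $Cn\lambda^2h\le Cc^2$. Pinsker's inequality completes the proof. QED

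## 6. Conditions for Asymptotic Efficiency

### 6.1 A Necessary and Sufficient Condition

Let $\delta=\delta_n\in(0,\bar h]$. Call an estimator $T$ *efficient* if
$$T-\Psi_\delta-P_nD^\star=o_P((n\delta)^{-1/2})\quad\text{uniformly over }\mathcal M .$$
For fixed $\delta$, this is the usual efficient expansion.

**Theorem 6.1.** *Suppose $\liminf n\delta^3>0$ and $u_m(\delta)+u_g(\delta)\to0$.*

*(a) The estimator $T_{k,\delta}$ is efficient if*
$$\frac{\epsilon_b^2}{\delta^{1+2/p}}+\frac{\epsilon_m\epsilon_g}{\delta}=o\big((n\delta)^{-1/2}\big). \tag{8}$$

*(b) Assume also the richness condition, $\liminf n\delta^{2s+1}>0$ and $\liminf n\delta\,u_b(\delta)^2>0$. If any efficient estimator exists, then (8) holds.*

The two rate conditions in (b) exclude cases where extra smoothing, or the plug-in estimator, already beats the order $(n\delta)^{-1/2}$. For $p=2$, the second says only that $\epsilon_b\ge cn^{-1/2}$.

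**Proof.** For large $n$, the left side of (8) equals $R(\delta)$.

(a) Condition (8) gives $u_b^2/\delta^2=o((n\delta^3)^{-1/2})=o(1)$, so Lemma 5.1 applies. Write
$$T_{k,\delta}-\Psi_\delta-P_nD^\star=(P_n-P)(\phi-\phi_P)+(E\phi-\Psi_\delta).$$
The second moment of this expression, multiplied by $n\delta$, is at most
$$C\big(u_b^2/\delta^2+u_m^2+u_g^2+n\delta R(\delta)^2\big),$$
which tends to zero.

(b) Suppose (8) fails, and take $h=\delta$ in Lemma 5.4. Along a subsequence, $\max(\lambda_1,\lambda_2)\ge c(n\delta)^{-1/2}$. Lemma 5.2 then gives a family of laws in $\mathcal M$ with
$$\Psi_\delta(P)\ge\Psi_\delta(P^0)+c(n\delta)^{-1/2},$$
and a mixture of their product laws within $o(1)$ of $(P^0)^n$.

Under $P^0$ and every law in this family, $|D^\star|\le C/\delta$ and $c\le\delta\operatorname{Var}D^\star\le C$. The lower variance bound holds because the blip density and $\sigma_P^2$ are bounded below on the kernel window. Since $n\delta\to\infty$, the Berry–Esseen theorem gives a uniform normal approximation to $P_nD^\star$.

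For an efficient $T$, the event $\{T\le\Psi_\delta(P^0)\}$ therefore has limiting probability $1/2$ under $P^0$. Under the mixture, the upper limit of its probability is strictly below $1/2$. This contradicts the total variation bound. QED

Applied conditionally on the training folds, part (a) gives the same expansion for the cross-fitted estimator with a fixed number of folds.

For comparison, take a randomized trial and $\delta=n^{-1/(2s+1)}$. Levy and van der Laan require a supremum norm error of $o(n^{-(2s+3)/(8s+4)})$. Condition (8) becomes
$$\epsilon_b=o\big(n^{-(2s+2+4/p)/(8s+4)}\big).$$
At $p=\infty$ this is weaker by a power of $n$. By part (b), it cannot be weakened for any $p$.

### 6.2 The Minimax Rate at Every Bandwidth

**Theorem 6.2.** *For $n\ge1$, $\delta\in[0,\bar h]$, $p\in[2,\infty]$ and any radii, let*
$$\rho=n^{-1/2}+\sup_{\delta\le h\le\bar h,\ h>0}\min\{h^s,\ u_b(h),\ \bar R(h)\}.$$
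*Then*
$$c\rho\le\inf_T\sup_{P\in\mathcal M}E_P|T-\Psi_\delta(P)|\le C\rho,$$
*where the lower bound assumes the richness condition.*

**Proof.** *Upper bound.* Fix $\psi_0,\dots,\psi_\ell\in C_c^\infty(-1,1)$ with $\int y^i\psi_j(y)\,dy=1\{i=j\}$ for $i,j\le\ell$. For $h>\delta$ define
$$k^{[h]}=\sum_{j=0}^\ell(\delta/h)^j\Big(\int y^jk(y)\,dy\Big)\psi_j,$$
with $0^0=1$, and put $k^{[\delta]}=k$. These kernels are uniformly Lipschitz. Smoothing by $k^{[h]}$ at bandwidth $h$ agrees with smoothing by $k$ at bandwidth $\delta$ on polynomials of degree at most $\ell$. Hence (M3) gives
$$|\Psi_{k^{[h]},h}-\Psi_\delta|\le Ch^s\,1\{h>\delta\}. \tag{9}$$

Let $m(h)=\min\{u_b(h),\bar R(h)\}$. If $m(\bar h)>\bar h^s$, then $\rho\ge\bar h^s$ and the estimator zero suffices. Otherwise, let $h$ be the smallest positive point of $[\delta,\bar h]$ with $m(h)\le h^s$. Then $m(h)\le\rho$, and either $h=\delta$ or $m(h)=h^s$.

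We also have $u_b(h)\le h$, since otherwise $m(h)>h\ge h^s$. Apply Lemma 5.1 with kernel $k^{[h]}$. For $\Psi_{k^{[h]},h}$, the one-step estimator has risk at most $C\bar R(h)$, and the plug-in estimator $P_nK(\hat b)$ has risk at most $C(u_b+n^{-1/2})$. Use the one with the smaller bound and add (9).

*Lower bound.* Suppose two families have constant target values a distance $\Delta_0$ apart, and mixtures of their product laws have total variation distance $\tau$. Integrating the triangle inequality against the minimum of the two mixture densities shows that
$$\text{every estimator has maximal risk at least }\Delta_0(1-\tau)/2. \tag{10}$$
By Lemmas 5.2 and 5.4, the minimax risk is thus at least $c\max_i\lambda_i$ at each positive $h\in[\delta,\bar h]$. This is at least a constant times $\min\{h^s,u_b,\bar R\}$.

For the term $n^{-1/2}$, keep the nuisance functions of $P^0$ and multiply its covariate law by $1+cn^{-1/2}\chi'((X-t)/\bar h)$. The CDF changes by $cn^{-1/2}f_0\bar h\,\chi((x-t)/\bar h)$. For small $c$, the new law belongs to $\mathcal M$, and the product laws have Kullback–Leibler divergence at most $Cc^2$. Apply (10) again. QED

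Take $p=2$, $\delta=0$ and all three radii equal to $\epsilon\in[n^{-1/2},1]$. Then
$$u_b\ge(nh)^{-1/2},\qquad u_b\ge\min(h^s,u_b^2/h),\qquad u_mu_g\le u_b^2/h .$$
The rate for $F(t)$ reduces to
$$\rho\asymp n^{-s/(2s+1)}+\epsilon^{2s/(s+2)}. \tag{11}$$
So the one-dimensional regression rate $n^{-s/(2s+1)}$ is attainable exactly when $\epsilon=O(n^{-(s+2)/(4s+2)})$.

At $s=1$, the rate $n^{-1/3}$ discussed by Munch and Gerds requires fits of parametric accuracy in this model. For $s>4$, an $L^2$ error of $n^{-1/3}$ times any power of $\log n$ suffices. Bibaut and van der Laan (2019) obtain errors of this order for the highly adaptive lasso in every fixed dimension.

## 7. Choosing the Kernel and Bandwidth

### 7.1 Optimal Confidence Bounds for the CDF

Let $p=2$, $s>1$ and $\delta=0$. Choose $h=h_n\to0$ so that
$$\frac{\epsilon_b^2}{h^{s+2}}\to\gamma_1,\qquad\frac{\epsilon_m\epsilon_g}{h^{s+1}}\to\gamma_2,\qquad\frac1{nh^{2s+1}}\to\gamma_3, \tag{12}$$
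where the limits are finite and not all zero. If the radii tend to zero, this is always possible along subsequences. Assume also that
$$h^{2s+1}=o\big(\min(\epsilon_b^2,\epsilon_m^2)\big),\qquad\epsilon_m^2+\epsilon_g^2=o(h). \tag{13}$$
For example, (13) holds if $\epsilon_b\asymp\epsilon_m\to0$, $n\epsilon_b^2\to\infty$ and $\epsilon_g=O(\epsilon_b)$.

Fix $0<\alpha<1/2\le\beta<1$, and put $z=z_{1-\alpha}+z_\beta$ in terms of standard normal quantiles. A lower confidence bound $\hat c$ is *honest* if
$$\liminf_n\inf_{P\in\mathcal M}P(\hat c\le F(t))\ge1-\alpha .$$
Its *excess length* $q_\beta(\hat c,P)$ is the $\beta$-quantile of $F(t)-\hat c$ under $P$.

A sequence of laws has *local variance* $v>0$ if
$$h^{-1}E\big[\sigma_P^2(W)\,\psi((b-t)/h)\big]\to v\int\psi$$
for every continuous compactly supported $\psi$. For a fixed law, $v$ is the value at $t$ of $x\mapsto F'(x)E[\sigma_P^2\mid b=x]$, provided this function is continuous there.

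Let $\mathcal K$ be the set of kernels whose moments of orders $1,\dots,\ell$ vanish. Put $\nu=z\sqrt{v\gamma_3}$ and $\operatorname{osc}k'=\sup k'-\inf k'$. Define
$$\mathcal E(k)=\frac{\gamma_1}2\operatorname{osc}k'+2\gamma_2\|k\|_\infty+\nu\|k\|_2,\qquad \Gamma(k)=2L\int|y|^s|k(y)|\,dy+\mathcal E(k),$$
and let $V=\inf_{k\in\mathcal K}\Gamma(k)$. The class $\mathcal K$ is closed under rescaling, so this convex program selects the bandwidth as well as the kernel.

Let $\mathcal C$ be the convex set of functions $D=(G_+-G_-)'+H+N$, where $G_\pm,H,N\in C_c^\infty$ satisfy
$$G_\pm\ge0,\qquad\int G_\pm\le\gamma_1/2,\qquad\|H\|_1\le2\gamma_2,\qquad\|N\|_2\le\nu .$$

**Lemma 7.1.** $V=\sup\{D(0):D\in\mathcal C,\ [D]_s\le2L\}$.

**Proof.** Call the supremum $V'$. For $k\in\mathcal K$ and $D\in\mathcal C$, integration by parts and Hölder's inequality give $\int kD\le\mathcal E(k)$. The moment conditions give $D(0)-\int kD\le[D]_s\int|y|^s|k|$. Thus $V'\le V$.

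The function $x\mapsto\sup\{D(0):D\in\mathcal C,\ [D]_s\le x\}$ is finite, concave and nondecreasing. Let $\Lambda\ge0$ be a supergradient at $2L$. Then
$$D(0)-\Lambda[D]_s\le V'-2L\Lambda\qquad(D\in\mathcal C).$$

We use the theorem of Mazur and Orlicz (1953). It states that, given a sublinear functional on a real vector space and a nonempty convex set, some linear functional lies below it and has the same infimum on that set. Apply it to $D\mapsto\Lambda[D]_s-D(0)$ and $\mathcal C$, and call the linear functional $-k$. We obtain
$$|D(0)-k(D)|\le\Lambda[D]_s\quad(D\in C_c^\infty),\qquad\sup_{D\in\mathcal C}k(D)\le V'-2L\Lambda. \tag{14}$$

The first inequality shows that $k$ is a distribution. The second shows that $k$ is Lipschitz if $\gamma_1>0$, bounded if $\gamma_2>0$, and square integrable if $\nu>0$. At least one case applies, so $k$ is a locally integrable function. The same inequality gives $\mathcal E(k)\le V'-2L\Lambda$, where terms with zero coefficient are omitted.

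Testing the first inequality in (14) on functions that vanish near zero gives $\int|y|^s|k|\le\Lambda$. Next test it on $D(y)=y^j\chi(y/x)$ with $j\le\ell$. Since $[D]_s\le x^{j-s}$, letting $x\to\infty$ gives $\int y^jk=1\{j=0\}$. Thus $k$ has the required moments and $\Gamma(k)\le V'$.

It remains to approximate $k$ within $\mathcal K$. First multiply it by $\chi(\cdot/x)$. Of the terms in $\Gamma$, only $\operatorname{osc}k'$ can increase. If $\gamma_1>0$, the increase is $O(1/x)$, because an integrable Lipschitz function is bounded and has $\inf k'\le0\le\sup k'$.

Then convolve with a narrow, smooth, compactly supported probability density. This does not increase $\mathcal E$, and it changes $\int|y|^s|k|$ and the moments by arbitrarily little. Finally, restore the moments by adding a small combination of $\psi_0,\dots,\psi_\ell$. Hence $V\le V'$. QED

For $k\in\mathcal K$ and $\zeta>0$, define
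$$\hat c_k=T_{k,h}-h^s\Big(L\int|y|^s|k|+\frac{\gamma_1}2\sup k'+\gamma_2\|k\|_\infty+\zeta\Big)-z_{1-\alpha}\,\widehat{\mathrm{se}},$$
where $\widehat{\mathrm{se}}^2=n^{-1}P_n(\phi-P_n\phi)^2$. Under the richness condition, write $\bar\sigma^2(x)=E_{P^0}[\sigma_{P^0}^2(W)\mid X=x]$.

**Theorem 7.2.** *Assume (12) and (13), and fix $\zeta>0$.*

*(a) The bound $\hat c_k$ is honest. Along every sequence in $\mathcal M$ with local variance $v$,*
$$\limsup h^{-s}q_\beta(\hat c_k,P)\le\Gamma(k)+\zeta .$$

*(b) Assume the richness condition, and suppose $f_0\bar\sigma^2(t+hy)\to v$ uniformly on bounded sets of $y$. For every honest bound $\hat c$, there is a sequence in $\mathcal M$ with local variance $v$ along which*
$$\liminf h^{-s}q_\beta(\hat c,P)\ge V-\zeta .$$

*(c) If the richness condition holds and $\gamma_3=0$, then*
$$\inf_T\sup_{P\in\mathcal M}E_P|T-F(t)|=(V/2+o(1))\,h^s .$$

**Proof.** (a) By (M3), $|\Psi_{k,h}-F(t)|\le Lh^s\int|y|^s|k|$. Combine this with (3). Up to a uniform $o(1)$, the scaled bias $h^{-s}(ET_{k,h}-F(t))$ lies in the interval
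$$\Big[-L\!\int\!|y|^s|k|+\frac{\gamma_1}2\inf k'-\gamma_2\|k\|_\infty,\ \ L\!\int\!|y|^s|k|+\frac{\gamma_1}2\sup k'+\gamma_2\|k\|_\infty\Big]. \tag{15}$$
This interval has length $\Gamma(k)-\nu\|k\|_2$.

Since $u_b/h=O(h^{(s-1)/2})\to0$, Lemma 5.1 applies after rescaling the support of $k$. Every sequence in $\mathcal M$ therefore has a subsequence along which $h\operatorname{Var}\phi\to\tau^2<\infty$.

We have $|\phi|\le C/h$ and $nh\to\infty$. By Lindeberg's theorem, $\sqrt{nh}(T_{k,h}-ET_{k,h})$ converges to a centered normal law with variance $\tau^2$. Also $nh\,\widehat{\mathrm{se}}^2\to\tau^2$ in probability, because $\operatorname{Var}(hP_n\phi^2)\le C/(nh)$. Consequently
$$h^{-s}\big(T_{k,h}-ET_{k,h}-z_{1-\alpha}\widehat{\mathrm{se}}\big)$$
has a normal limit with mean $-z_{1-\alpha}\tau\sqrt{\gamma_3}$ and variance $\tau^2\gamma_3$. The upper endpoint of (15) now gives honesty. The margin $\zeta$ covers the $o(1)$ terms and the case of a degenerate limit.

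By (13) and Lemma 5.1, $h\|\phi-\phi_P\|_2^2\to0$. Along a sequence with local variance $v$, it follows that $\tau^2=\lim h\operatorname{Var}\phi_P=v\|k\|_2^2$. The lower endpoint of (15) then gives the quantile bound.

(b) *Two least favorable models.* By Lemma 7.1, choose $D\in\mathcal C$ with $[D]_s\le2L$ and $D(0)>V-\zeta$. Shrink it slightly, so that $[D]_s<2L$ and every constraint of $\mathcal C$ with a positive right side is strict.

If $\gamma_1>0$, add $\eta\chi(\cdot/x)^2$ to both $G_+$ and $G_-$. Here $x$ is large enough that the cutoff equals one on their supports, and $\eta>0$ is small enough to keep the constraints strict. This leaves $D$ unchanged and makes $\omega_\pm=\sqrt{2G_\pm}$ smooth. If $\gamma_1=0$, take $\omega_\pm=0$. Put
$$H_\pm=\pm H/2,\qquad N_\pm=\pm D/2-G_\pm'-H_\pm .$$
Then $\omega_\pm\omega_\pm'+H_\pm+N_\pm=\pm D/2$ and $N_+-N_-=N$.

Define $\Pi_\pm$ by (4) with these functions and $\lambda=h^s/f_0$. On $\{X\in I\}$ use the weights
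$$w_a=\frac{\hat Q_a(1-\hat Q_a)}{\hat g_a\,\bar\sigma^2(X)},$$
and elsewhere use $w_a=1/2$. The weights are uniformly bounded and satisfy $E[w\mid X]=1$. Take $\mu=\epsilon_m/\epsilon_g$ if $\gamma_2>0$. Otherwise $H=0$, and we take $\mu=1$.

*Admissibility.* Since $\lambda/h\to0$, equations (6) and (7) give (M3) for large $n$. They also give
$$F_{\Pi_+}(t)-F_{\Pi_-}(t)=h^s(D(0)+o(1)). \tag{16}$$
Direct integration yields
$$
\begin{aligned}
Ee_b^2&=2h^{s+2}\textstyle\int G_\pm+O(h^{2s+1}),\\
Ee_g^2&=h^{s+1}\|H\|_1/(2\mu),\\
Ee_m^2&=\mu h^{s+1}\|H\|_1/2+O(h^{2s+1}).
\end{aligned}
$$
By (12), (13) and the strict constraints, these meet the admissibility bounds for large $n$.

If $\gamma_2>0$, then $\lambda/\mu=O(\epsilon_g^2/h)$ and $\lambda\mu=O(\epsilon_m^2/h)$. Hence, in all cases, the errors tend to zero uniformly, and both models are admissible.

Apply Lemma 5.2 to each model with $\tau=1/n$, obtaining two families in $\mathcal M$. Under $\Pi_\pm$, both $(b-X)/h$ and $\sigma^2-\sigma^2_{P^0}$ tend to zero uniformly. By the assumption on $\bar\sigma^2$ and the coupling in Lemma 5.2, every sequence from either family has local variance $v$.

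*Testing.* If $\gamma_3=0$, then $N=0$ and (5) gives $\bar P_+=\bar P_-$. In that case set $\varsigma=0$. If $\gamma_3>0$, let $\mathcal L=d\bar P_+/d\bar P_-$. By (5), $\mathcal L\to1$ uniformly, and
$$
\begin{aligned}
nE_{\bar P_-}(\mathcal L-1)^2&=(1+o(1))\,n\lambda^2E\Big[N^2\sum_a\frac{\hat g_aw_a^2}{\hat Q_a(1-\hat Q_a)}\Big]\\
&=(1+o(1))\,n\lambda^2E\Big[\frac{N^2}{\bar\sigma^2(X)}\Big]\ \longrightarrow\ \varsigma^2:=\frac{\|N\|_2^2}{v\gamma_3}.
\end{aligned}
$$
In both cases $\varsigma<z$.

Expand the logarithm and apply Lindeberg's theorem. Under $\bar P_-^n$, the log likelihood ratio is asymptotically normal with mean $-\varsigma^2/2$ and variance $\varsigma^2$. By the Neyman–Pearson lemma and Le Cam's third lemma, every test of asymptotic level $\alpha$ has limiting power at most $\Phi(\varsigma-z_{1-\alpha})<\beta$. The same holds for the two mixtures.

Honesty makes $\{\hat c>F_{\Pi_-}(t)\}$ such a test. For all large $n$, some $P$ in the plus family therefore satisfies $P(\hat c>F_{\Pi_-}(t))<\beta$. For this law,
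$$q_\beta(\hat c,P)\ge F_{\Pi_+}(t)-F_{\Pi_-}(t),$$
and (16) proves the claim.

(c) When $\gamma_3=0$, the standard deviation of $T_{k,h}$ is $o(h^s)$. Subtracting $h^s$ times the midpoint of (15) gives an estimator with risk at most $(\Gamma(k)/2+o(1))h^s$. Take the infimum over $k$.

For the lower bound, use the construction in (b). Its admissibility did not use the assumption on $\bar\sigma^2$, and here $\bar P_+=\bar P_-$. Apply (10) and (16), and let $\zeta\to0$. QED

### 7.2 The Optimal Kernels

**Corollary 7.3.** *Let $s=2$, and suppose exactly one of $\gamma_1,\gamma_2,\gamma_3$ is positive. Up to factors $1+o(1)$, the optimal choices are as follows.*

| Dominant error | Kernel | Half-width of window | Excess length $Vh^2$ |
|---|---|---|---|
| Blip ($\gamma_1$) | triangular | $(3\epsilon_b^2/L)^{1/4}$ | $2\epsilon_b\sqrt{L/3}$ |
| Product ($\gamma_2$) | uniform | $(3\epsilon_m\epsilon_g/(4L))^{1/3}$ | $(9L\epsilon_m^2\epsilon_g^2/2)^{1/3}$ |
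| Sampling ($\gamma_3$) | Epanechnikov | $(15z^2v/(64L^2n))^{1/5}$ | $2L(15z^2v/(64L^2n))^{2/5}$ |

*The uniform kernel is understood as a limit of trapezoids. Whenever $\gamma_3=0$, it suffices to minimize over trapezoids and triangles.*

**Proof.** The functional $\Gamma$ is convex and invariant under reflection, so we may take $k$ even. Replacing $k$ by its normalized positive part increases no term. We may therefore take $k\ge0$, and then $\operatorname{osc}k'=2\|k'\|_\infty$.

Suppose $\gamma_3=0$. Let
$$\tilde k(y)=\min\{\|k\|_\infty,\ \|k'\|_\infty(x-|y|)_+\},$$
with $x$ chosen so that $\int\tilde k=1$. On $[0,\infty)$, the difference $\tilde k-k$ is nonnegative on the flat part, nonincreasing on the sloping part, and nonpositive beyond it. It changes sign at most once, so $\int y^2\tilde k\le\int y^2k$. Hence $\Gamma(\tilde k)\le\Gamma(k)$.

If $\gamma_2=0$, the same argument without the height constraint gives a triangle. If $\gamma_1=0$, the argument without the slope constraint gives a uniform kernel. If $\gamma_1=\gamma_2=0$, we use the result of Epanechnikov (1969): the parabolic kernel minimizes $\int k^2$ among probability densities with a given second moment.

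At half-width $x$, the three objectives are
$$\frac{Lx^2}3+\frac{\gamma_1}{x^2},\qquad\frac{2Lx^2}3+\frac{\gamma_2}x,\qquad\frac{2Lx^2}5+\nu\sqrt{\frac3{5x}} .$$
Minimize over $x$ and substitute (12). QED

In particular, when the blip error dominates, the minimax absolute error for $F(t)$ is $(1+o(1))\,\epsilon_b\sqrt{L/3}$.

### 7.3 Estimation When the Radii Are Unknown

Point estimation does not require the radii. As in the method of Lepskii (1990), we compare estimates across bandwidths. Here the known quantity in the comparison is the smoothing bias.

Let $h_0=\max(\delta,\bar hn^{-1/(2s+1)})$ and $h_j=2^jh_0$ for $0\le j\le J$, where $J$ is the largest index with $h_J\le\bar h$. Put $T_j=T_{k^{[h_j]},h_j}$ and $\Psi^{(j)}=\Psi_{k^{[h_j]},h_j}$, with $T_{J+1}=\Psi^{(J+1)}=0$.

By (9) and $h_J>\bar h/2$, we have $|\Psi^{(j)}-\Psi^{(j+1)}|\le C_1h_j^s$ for a constant $C_1$ that depends only on $k,s,L,r$. Define
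$$\tilde T=\sum_{j=0}^J\max\big\{-C_1h_j^s,\ \min(T_j-T_{j+1},\ C_1h_j^s)\big\}.$$

**Theorem 7.4.** *(a) For all $p$, $\delta$ and radii,*
$$\sup_{P\in\mathcal M}E|\tilde T-\Psi_\delta|\le C\sup_{\delta\le h\le\bar h,\ h>0}\min\{h^s,\bar R(h)\}.$$
*This is at most $C\rho$ if $p=2$ and $\epsilon_b\ge\max\{n^{-1/2},\min(\epsilon_m,\epsilon_g)\}$.*

*(b) Assume the richness condition, and let $1<s<s'$. There are two sequences of models with the same fits, of smoothness $s$ and $s'$, such that every estimator of $F(t)$ misses the rate (11) by a power of $n$ on at least one of them.*

**Proof.** (a) The $j$th summand estimates $\Psi^{(j)}-\Psi^{(j+1)}$ with risk at most $C\min\{h_j^s,\bar R(h_j)\}$. If $u_b(h_j)\le h_j$, this follows from truncation and Lemma 5.1. Otherwise $\bar R(h_j)>h_j^s$, and truncation alone suffices.

The terms with $h_j^s\le\bar R(h_j)$ form a geometric series. Once $\bar R(h_j)<h_j^s\le1$, at least one of $u_m,u_g$ is below one, so $\bar R(2h_j)\le2^{-1/2}\bar R(h_j)$. The whole sum is therefore bounded by a constant times its largest term.

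By (9), $\Psi^{(0)}-\Psi_\delta$ is zero if $h_0=\delta$. Otherwise it is $O(h_0^s)$, and $h_0^s\le(nh_0)^{-1/2}$. This proves the bound. Under the extra conditions, $\min\{h^s,\bar R\}\le3u_b$, which gives the comparison with $\rho$.

(b) Let $h=n^{-\gamma}$ with $0<\gamma<1/(2s+1)$. Put $x_0=t+h$ and $q=ch^{s-1}$. Consider the latent model with $e_m=e_g=0$ in which $b=2x_0-X$ with probability $q$ when $|X-x_0|\le2h$, and $b=X$ otherwise.

Reflection preserves the uniform law, so $F_\Pi=F^0$. Also $\|e_b\|_2^2\le Ch^{s+2}$. Thus $\Pi$ is admissible for smoothness $s'$, with all radii equal to a constant times $h^{(s+2)/2}$.

The observed law $\bar P$ has blip $x_0+(1-2q)(X-x_0)$ on the reflected interval, and blip $X$ elsewhere. Its blip density on $I$ is at most $f_0/(1-2q)$. Its CDF is linear on $|x-t|\le h/2$ and differs from that line by at most $Cq|x-t|$ elsewhere on $I$. For small $c$ and large $n$, it follows that $\bar P$ belongs to the model of smoothness $s$, with all radii equal to a constant times $h^{s+1/2}$.

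The two CDFs differ at $t$ by $2f_0qh/(1-2q)\asymp h^s$. By Lemma 5.2 and (10), every estimator has risk at least $ch^s$ on one of the two models. By (11), their minimax risks have orders
$$n^{-s/(2s+1)}+h^{s(2s+1)/(s+2)}\qquad\text{and}\qquad n^{-s'/(2s'+1)}+h^{s'(s+2)/(s'+2)} .$$
Both are smaller than $h^s$ by a power of $n$. QED

Part (b) is analogous to the obstruction of Bakushinskii (1984) to choosing a regularization parameter without a noise level.

## 8. Conclusion

Condition (8) is the exact threshold for efficient estimation of the smoothed blip CDF from black-box fits, and Theorem 6.2 gives the best rate when it fails. For the CDF itself, the kernel one-step estimator achieves the optimal one-sided confidence bound to within an arbitrarily small relative error, once the kernel is chosen to account for the remainder. Point estimation can adapt to unknown nuisance errors when the smoothness is given. No bandwidth selector can adapt to both.

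The lower bounds concern the model in which only error bounds are known. Further knowledge of the nuisance functions, such as smoothness in $W$, may allow faster rates. The exact constants are proved for $s>1$ and $L^2$ errors. We have not determined them for two-sided intervals when sampling noise contributes at leading order.
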